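# How Many Features Does a Non-Convex Surrogate of the $\ell_{2,0}$-Norm Select? Sharp Bounds From Scalar Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-convex surrogates of the $\ell_{2,0}$-norm are expected to give sparser solutions than the $\ell_{2,1}$-norm. Yet for $n$ samples and $\iota$ classes, the known assumption-free bound on the number of selected features is $n\iota$ for both. We show that this number is controlled by the shrinkage ratio of the scalar thresholding problem. For the $\ell_{2,p}$ surrogate with $0<p<1$, every local minimizer selects at most $\frac{2-p}{1-p}n$ features, and every global minimizer at most half as many, whatever the data, the loss and the number of classes. Both constants are optimal. For a general surrogate, we determine the local constant exactly and the global constant within a factor of two. Surrogates with finite slope at the origin can be forced to select $\Omega(n\iota)$ features. We also give a pruning algorithm that meets the global $\ell_{2,p}$ bound up to rounding, and we determine the growth exponent for every inner $\ell_r$-norm with $1\le r<\infty$.

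**Index Terms**—Structured sparsity, non-convex surrogate, feature selection, leverage score

## 1 Introduction

In many learning tasks there are far more features than samples, and one seeks a small set of features that serves all classes at once. The natural regularizer is the $\ell_{2,0}$-norm, which counts the non-zero columns of the coefficient matrix. It is commonly relaxed to the $\ell_{2,1}$-norm. Zhang et al. [1] developed a unified framework for a family of non-convex surrogates $\mathcal G$, built on a one-dimensional thresholding problem. Their feature selection model is

$$\min_W\ \frac12\|WM-L\|_F^2+\lambda\mathcal R(W),\qquad \mathcal R(W)=\sum_{j=1}^d\mathcal G(\|\mathbf w_j\|_2),\tag{1}$$

where $M\in\mathbb R^{d\times n}$ holds $n$ samples and $L\in\mathbb R^{\iota\times n}$ holds their one-hot labels. A minimizer of the $\ell_{2,0}$ model never uses more than $n$ features, because linearly dependent features can be removed. How much of this guarantee survives the relaxation?

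For a single output, all of it survives: local minimizers have at most $n$ non-zero entries [2]. An analogous result for scalar-output networks is given in [3]. For several outputs, the same dimension count gives only $n\iota$. Wipf and Nagarajan [4] obtained the bound $n\operatorname{rank}(L)\le n^2$ for related Bayesian objectives with concave hyperpriors. Shenouda et al. [5, Theorem 11] proved a product-of-ranks bound for the multi-task lasso, and the width bound $\min\{n^2,n\iota\}$ for multi-output networks. Other estimates depend on $\lambda$ and the scale of the data [6], or require restricted eigenvalue conditions [7].

Two issues therefore remain. First, the assumption-free bounds do not separate non-convex surrogates from the convex one. Second, they do not separate non-convex surrogates from each other. We address both, and our contributions are as follows.

- First, we bound the number of selected features by $\operatorname{rank}(M)$ times a scalar shrinkage ratio (Theorem 1). For the $\ell_p$ surrogate, this is to our knowledge the first assumption-free bound that is linear in $n$ and independent of $\iota$.
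- Second, we prove that the constants for $\ell_p$ are optimal, and we characterize all surrogates that admit a linear bound (Theorem 2). Of the six surrogates listed in [1], only $\ell_p$ does.
- Third, we give an algorithm that prunes any $W$ to the global $\ell_p$ bound, rounded up, without changing $WM$ or increasing the penalty (Theorem 3).
- Fourth, we consider inner $\ell_r$-norms, which also appear in the scalar reduction of [1, Section 3.1]. The count is linear for $r\ge2$ and is $n^{\frac{r(2-p)}{2(r-p)}+o(1)}$ for $1\le r<2$ (Theorem 4).

The proof of Theorem 1 combines half-quadratic majorization [8] with the least-squares deletion step used in network pruning [9] and subset selection [10]. Other borrowed tools are credited where they are used.

Section 2 formulates the problem. Section 3 proves the bounds, Section 4 gives two further applications, and Section 5 concludes.

## 2 Problem Formulation

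The rows of $M$ are denoted by $\mathbf a_j^T$, so that $WM=\sum_j\mathbf w_j\mathbf a_j^T$. The support of $W$ is the set of indices of its non-zero columns, and has size $\|W\|_{2,0}$. The symbol $\circ$ denotes the entrywise product. Following [1], we assume throughout that $\mathcal G:[0,\infty)\to[0,\infty)$ is continuous and satisfies:

- **A1** $\mathcal G$ is increasing and strictly concave, with $\mathcal G(0)=0$;
- **A2** $\mathcal G'$ is strictly convex on $(0,\infty)$;
- **A3** $\mathcal G''$ is continuous on $(0,\infty)$.

These imply $\mathcal G'(x)>0$, $\mathcal G''(x)<0$ and $\mathcal G(x)>x\mathcal G'(x)$ for $x>0$.

Problem (1) has a global minimizer even if $\mathcal G$ is bounded. Indeed, choose a minimizing sequence along which $WM$ converges and each column either converges or diverges in norm. The contribution of the diverging columns to $WM$ converges within a linear subspace. Its limit is therefore realized by finite columns, at no greater cost.

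The scalar problem underlying [1] is

$$\min_{x\ge0}\ \mathcal F_y(x)=\frac12(y-x)^2+\lambda\mathcal G(x).\tag{2}$$

At a stationary point $x>0$, the shrinkage ratio is $y/x=1+\lambda\mathcal G'(x)/x$. There, the conditions $\mathcal F_y''(x)\ge0$ and $\mathcal F_y(x)\le\mathcal F_y(0)$ are equivalent to $y/x\le\mathcal C_{\rm loc}(x)$ and $y/x\le\mathcal C_{\rm glo}(x)$, respectively, where

$$\mathcal C_{\rm loc}(x)=1-\frac{\mathcal G'(x)}{x\mathcal G''(x)},\qquad \mathcal C_{\rm glo}(x)=1+\frac{x\mathcal G'(x)}{2\mathcal G(x)-2x\mathcal G'(x)}.\tag{3}$$

Let $c_{\rm loc},c_{\rm glo}\in(1,\infty]$ be the suprema of these functions over $x>0$. For $\mathcal G(x)=x^p$ both functions are constant, with

$$c_{\rm loc}=\frac{2-p}{1-p},\qquad c_{\rm glo}=\frac{2-p}{2-2p}.\tag{4}$$

Let $N_{\rm loc}(n)$ be the supremum of $\|W\|_{2,0}$ over all local minimizers of (1), for all $d$, $\iota$, $M$, $\lambda>0$ and one-hot $L$. Define $N_{\rm glo}(n)$ in the same way for global minimizers. Table 1 summarizes our results for the surrogates of [1], with LOG shifted so that $\mathcal G(0)=0$.

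**TABLE 1. Shrinkage Ratios and Worst-Case Numbers of Selected Features**

| Name | $\mathcal G(x)$ | $\mathcal C_{\rm loc}(x)$ | $N_{\rm glo}(n)$ |
|---|---|---|---|
| $\ell_p$ | $x^p$ | $\frac{2-p}{1-p}$ | $\big(\frac{2-p}{2-2p}-o(1)\big)n$ |
| Geman | $\frac{x}{x+\gamma}$ | $\frac32+\frac{\gamma}{2x}$ | $\ge n(n+1)/2$ |
| Laplace | $1-e^{-x/\gamma}$ | $1+\frac\gamma x$ | $\ge n(n+1)/2$ |
| LOG | $\log(1+x/\gamma)$ | $2+\frac\gamma x$ | $\ge n(n+1)/2$ |
| Logarithm | $\frac{\log(1+\gamma x)}{\log(1+\gamma)}$ | $2+\frac1{\gamma x}$ | $\ge n(n+1)/2$ |
| ETP | $\frac{1-e^{-\gamma x}}{1-e^{-\gamma}}$ | $1+\frac1{\gamma x}$ | $\ge n(n+1)/2$ |

Given an index set $\mathscr J$ and weights $\omega_j>0$, form the matrix with rows $\sqrt{\omega_j}\,\mathbf a_j^T$, $j\in\mathscr J$. Let $P$ be the orthogonal projector onto its column space. The *leverage scores* $\tau_j=P_{jj}\in[0,1]$ satisfy

$$\sum_{j\in\mathscr J}\tau_j\le\operatorname{rank}(M)\le n.\tag{5}$$

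Algorithm 1 uses these scores to remove features.

**Algorithm 1. Pruning for $\mathcal G(x)=x^p$**

**Input:** $M$, $W$ and $p\in(0,1)$.

1. Let $\mathscr J$ be the support of $W$, and set $t_j=\|\mathbf w_j\|_2$ for $j\in\mathscr J$.
2. Set $\omega_j=t_j^{2-p}$. Let $V$ minimize $\sum_{j\in\mathscr J}\|\mathbf v_j\|_2^2/\omega_j$ among matrices supported in $\mathscr J$ with $VM=WM$.
3. If $|\mathscr J|\le\lceil c_{\rm glo}n\rceil$, **return** $V$.
4. Choose $j\in\mathscr J$ with the smallest $\tau_j$. If $\|\mathbf v_j\|_2^2\le\frac{2-p}{p}(1-\tau_j)t_j^2$, remove $j$ from $\mathscr J$. Otherwise set $t_j=\|\mathbf v_j\|_2$. Go to line 2.

## 3 Sharp Bounds on the Number of Selected Features

We first show that every selected feature has a large leverage score. We then construct local and global minimizers for which this estimate is tight. The last two subsections treat Algorithm 1 and other inner norms.

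### 3.1 Reduction to the Scalar Problem

**Lemma 1.** *If $\tau_j<1$, there are numbers $\xi_i$, $i\in\mathscr J$, such that*

$$\xi_j=1,\qquad\sum_i\xi_i\mathbf a_i=\mathbf 0,\qquad\sum_{i\ne j}\frac{\xi_i^2}{\omega_i}=\frac{\tau_j}{\omega_j(1-\tau_j)}.$$

**Proof.** Take $\xi_i=\sqrt{\omega_i/\omega_j}\,(I-P)_{ij}/(1-\tau_j)$. The first two identities follow from the definition of $P$. The third follows from $\sum_i((I-P)_{ij})^2=1-\tau_j$. □

**Theorem 1.** *Let $W$ have support $\mathscr J$, and put $x_j=\|\mathbf w_j\|_2$.*

*i) If $W$ is a local minimizer of $\mathcal R$ on $\{V\mid VM=WM\}$, then*

$$\sum_{j\in\mathscr J}\frac1{\mathcal C_{\rm loc}(x_j)}\le\operatorname{rank}(M).$$

*ii) If $W$ is a global minimizer on this set, the same holds with $\mathcal C_{\rm glo}$.*

*In particular, $N_{\rm loc}(n)\le c_{\rm loc}n$ and $N_{\rm glo}(n)\le c_{\rm glo}n$. These bounds remain valid for any loss that depends on $W$ only through $WM$.*

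**Proof.** Use the weights $\omega_i=x_i/\mathcal G'(x_i)$. By (5), it suffices to show that $\tau_j\ge1/\mathcal C_{\rm loc}(x_j)$ in case i), and $\tau_j\ge1/\mathcal C_{\rm glo}(x_j)$ in case ii). We may assume $\tau_j<1$.

*Step 1: A path with constant fit.* Let $W(t)$ have columns

$$\mathbf w_i(t)=\mathbf w_i+t\xi_i\mathbf w_j\quad(i\in\mathscr J),\tag{6}$$

and zero columns elsewhere. Then $W(t)M=WM$. Since $u\mapsto\mathcal G(\sqrt u)$ is concave,

$$\mathcal G(\|\mathbf w_i+\mathbf h\|_2)\le\mathcal G(x_i)+\frac{2\langle\mathbf w_i,\mathbf h\rangle+\|\mathbf h\|_2^2}{2\omega_i}.$$

Apply this to every $i\ne j$ and write $x=x_j$. By Lemma 1,

$$\mathcal R(W(t))-\mathcal R(W)\le\varphi(t):=\mathcal G(|1+t|x)-\mathcal G(x)+\mu t+\frac{t^2}2\,x\mathcal G'(x)\frac{\tau_j}{1-\tau_j},$$

where $\mu$ does not depend on $t$.

*Step 2: The scalar optimality conditions.* We have $\varphi(0)=0$ and $\varphi\ge0$ near $0$. Hence $\varphi'(0)=0$, which gives $\mu=-x\mathcal G'(x)$. The condition $\varphi''(0)\ge0$ gives

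$$\frac{\tau_j}{1-\tau_j}\ge\frac{-x\mathcal G''(x)}{\mathcal G'(x)}=\frac1{\mathcal C_{\rm loc}(x)-1}.$$

In case ii) we also have $\varphi(-1)\ge0$, which gives

$$\frac{\tau_j}{1-\tau_j}\ge\frac{2\mathcal G(x)-2x\mathcal G'(x)}{x\mathcal G'(x)}=\frac1{\mathcal C_{\rm glo}(x)-1}.$$

These are the required bounds on $\tau_j$. □

Theorem 1 is informative even when $c_{\rm loc}=\infty$. For example, a local minimizer with the Laplace surrogate has at most $(1+\gamma/t)n$ columns of norm at least $t$.

### 3.2 Tightness for Local Minimizers

It is enough to construct examples in which $L$ is an identity matrix.

**Lemma 2.** *Suppose an instance $(M_0,I_{n_0},\lambda)$ has a local (global) minimizer with $s_0$ non-zero columns. Then for every $n\ge n_0$, some instance with $n$ samples and $n_0$ classes has a local (global) minimizer with $\lfloor n/n_0\rfloor s_0$ non-zero columns.*

**Proof.** Let $M$ be block diagonal with $\lfloor n/n_0\rfloor$ copies of $M_0$, and let $L=[I_{n_0},\dots,I_{n_0}]$. The objective separates into copies of the original one. Appending zero samples with arbitrary labels only adds a constant. □

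**Proposition 1.** *Let $x>0$ and $1<c<\mathcal C_{\rm loc}(x)$. For some $n$, there is an instance with $L=I_n$ that has a strict local minimizer with more than $cn$ non-zero columns.*

**Proof.** Put $\kappa=1/\mathcal C_{\rm loc}(x)$, and fix $\delta\in(\kappa,1/c)$.

*Step 1: A tight frame.* Let $d=2^k$. Include each element of $\mathbb F_2^k$ in a set $\mathscr S$ independently with probability $\delta$, and put $n=|\mathscr S|$. For $v\ne0$, the number $|\mathscr S\cap(\mathscr S+v)|$ is twice a binomial variable with parameters $d/2$ and $\delta^2$. By Hoeffding's inequality and a union bound, for large $k$ we can fix $\mathscr S$ with

$$d>cn,\qquad\nu:=\min_v\frac{|\mathscr S\cap(\mathscr S+v)|}{n}>\kappa.$$

Let $U\in\mathbb R^{d\times n}$ have entries $(-1)^{\langle j,s\rangle}/\sqrt d$, for $j\in\mathbb F_2^k$ and $s\in\mathscr S$. Then $U^TU=I$, and every row has norm $\sqrt{n/d}$. Put $P=UU^T$. The normalized rows $\mathbf u_j$ have Gram matrix $C=\frac dnP$. The characters of $\mathbb F_2^k$ diagonalize $P\circ C$, with eigenvalues $|\mathscr S\cap(\mathscr S+v)|/n$. Thus $P\circ C\succeq\nu I$.

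*Step 2: A stationary point.* Choose $\rho\in(0,1)$ with $\rho\nu>\kappa$, and set

$$t=x\sqrt{d/n},\quad\theta=\frac{\mathcal G'(x)}x,\quad W=tU^T,\quad M=\frac\rho tU,\quad\lambda=\frac{\rho(1-\rho)}{\theta t^2}.$$

The columns of $W$ are $x\mathbf u_j$. The gradient of (1) at $W$ is $(WM-I)M^T+\lambda\theta W=0$.

*Step 3: The Hessian.* For a direction $H$, put $z_j=\langle\mathbf h_j,\mathbf u_j\rangle$. The Hessian form divided by $\lambda\theta$ equals

$$\mathcal Q(H)-\frac{\|\mathbf z\|_2^2}{1-\kappa},\qquad\text{where }\ \mathcal Q(H)=\operatorname{tr}\Big[H\Big(I+\frac\rho{1-\rho}P\Big)H^T\Big].$$

The inverse of $I+\frac\rho{1-\rho}P$ is $I-\rho P$. Let $Z$ have columns $z_j\mathbf u_j$. By the Cauchy–Schwarz inequality,

$$\|\mathbf z\|_2^4=\langle H,Z\rangle^2\le\mathcal Q(H)\,\mathbf z^T(I-\rho P\circ C)\mathbf z\le(1-\rho\nu)\mathcal Q(H)\|\mathbf z\|_2^2.$$

Since $1-\rho\nu<1-\kappa$, the Hessian is positive definite. □

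### 3.3 Tightness for Global Minimizers

We now have to exclude all sparser competitors at once. In Lemma 3 and Proposition 2, $A\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1/n)$ entries, and $d\le c'n$ for a fixed $c'$. The lemma uses the resolvent identity behind the Marchenko–Pastur law [11] and the concentration of spectral statistics at speed $n^2$ [12].

**Lemma 3.** *Fix $\epsilon\in(0,1)$ and an integer $k\ge1$. With probability tending to one as $n\to\infty$,*

$$\sum_{j=1}^d\frac{1-q_j}{q_j}\|\mathbf v_j\|_2^2+\frac1\epsilon\|VA-I_n\|_F^2\ge(1-\epsilon)n\tag{7}$$

*holds for all $V\in\mathbb R^{n\times d}$ and all $\mathbf q\in\{\frac1k,\frac2k,\dots,1\}^d$ with $\sum_jq_j\le(1-\epsilon)n$.*

**Proof.** Fix $\mathbf q$. Put $\mathscr S=\{j\mid q_j=1\}$ and $n'=n-|\mathscr S|$.

*Step 1: Elimination of $V$.* Condition on the rows of $A$ indexed by $\mathscr S$. Choose $U\in\mathbb R^{n\times n'}$ with orthonormal columns orthogonal to these rows. The rows $\mathbf g_j^T$ of $AU$ with $j\notin\mathscr S$ are independent $\mathcal N(\mathbf 0,I_{n'}/n)$ vectors. For these $j$, put $\omega_j=q_j/(1-q_j)\le k$, and define

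$$K=\sum_{j\notin\mathscr S}\omega_j\mathbf g_j\mathbf g_j^T,\qquad R=(K+\epsilon I)^{-1}.$$

Since $\|VA-I\|_F\ge\|VAU-U\|_F$, the left side of (7) is at least the ridge regression value

$$\min_V\ \sum_{j\notin\mathscr S}\frac{\|\mathbf v_j\|_2^2}{\omega_j}+\frac1\epsilon\Big\|\sum_{j\notin\mathscr S}\mathbf v_j\mathbf g_j^T-U\Big\|_F^2=\operatorname{tr}R.$$

*Step 2: The mean.* We claim that $\mathbb E\operatorname{tr}R\ge n-1/\epsilon$. Suppose not. Define $R_j$ like $R$, with the $j$-th term of $K$ omitted. Eigenvalue interlacing gives $\operatorname{tr}R_j\le\operatorname{tr}R+1/\epsilon$, so $\mathbb E\,\mathbf g_j^TR_j\mathbf g_j=\mathbb E\operatorname{tr}R_j/n<1$. By the Sherman–Morrison formula,

$$n'-\epsilon\operatorname{tr}R=\operatorname{tr}(KR)=\sum_{j\notin\mathscr S}\frac{\omega_j\mathbf g_j^TR_j\mathbf g_j}{1+\omega_j\mathbf g_j^TR_j\mathbf g_j}.$$

Jensen's inequality yields $n'-\epsilon\,\mathbb E\operatorname{tr}R\le\sum_{j\notin\mathscr S}q_j\le n'-\epsilon n$. Hence $\mathbb E\operatorname{tr}R\ge n$, a contradiction.

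*Step 3: Concentration.* Regard $\operatorname{tr}R$ as a function of the standard Gaussian vectors $\sqrt n\,\mathbf g_j$. Its gradient has squared norm

$$\frac4n\sum_{j\notin\mathscr S}\omega_j^2\,\mathbf g_j^TR^4\mathbf g_j\le\frac{4k}n\operatorname{tr}(R^4K)\le\frac{4k}{\epsilon^3}.$$

For large $n$, Gaussian concentration bounds the probability of $\operatorname{tr}R<(1-\epsilon)n$ by $\exp(-\epsilon^5n^2/(32k))$. A union bound over at most $k^{c'n}$ choices of $\mathbf q$ completes the proof. □

Given $c>1$ and $x_0>0$, define

$$b=x_0\sqrt{c(c-1)},\qquad\mathcal K(x)=\frac{1+\sqrt{1+4b^2/x^2}}2,\qquad\mathcal H(x)=\mathcal K(x)\mathcal G(x).$$

The function $\mathcal K$ is strictly decreasing, exceeds $1$, and satisfies $\mathcal K(\mathcal K-1)=b^2/x^2$ and $\mathcal K(x_0)=c$.

**Proposition 2.** *Suppose that*

$$\inf_{x\ge x_1}\mathcal H(x)>\mathcal H(x_0)\quad\text{for every }x_1>x_0.\tag{8}$$

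*Let $cn\le d\le c'n$, $M=A/b$ and $L=I_n$. For every $\eta>0$ there is $\lambda_0>0$ with the following property. With probability tending to one, every global minimizer of (1) with $0<\lambda\le\lambda_0$ has at least $(c-\eta)n$ non-zero columns.*

**Proof.** Choose $x_1>x_0$ and then $\epsilon\in(0,1/4)$ so that

$$(1-2\epsilon)\mathcal K(x_1)\ge c-\eta,\qquad\frac{1+\epsilon}{1-2\epsilon}\mathcal H(x_0)<\inf_{x\ge x_1}\mathcal H(x).\tag{9}$$

Put $\lambda_0=\epsilon^2/(4\mathcal H(x_0))$, $k=\lceil c'/\epsilon\rceil$ and $n_1=(1-2\epsilon)n$. We work on the event of Lemma 3.

*Step 1: An upper bound on the optimum.* Let $A_0$ consist of the first $d_0=\lceil cn\rceil$ rows of $A$. Let $W_0$ be $b(A_0^TA_0)^{-1}A_0^T$, padded with zero columns, so that $W_0M=I$. Each diagonal entry of $(A_0^TA_0)^{-1}$ is distributed as $n/\chi^2_{d_0-n+1}$, which tends to $1/(c-1)$ in $L^1$. Hence $\|W_0\|_F^2/d_0\to x_0^2$ in probability. By concavity, with probability tending to one,

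$$\mathcal R(W_0)\le d_0\,\mathcal G\big(\|W_0\|_F/\sqrt{d_0}\big)\le(1+\epsilon)n\mathcal H(x_0).$$

Every global minimizer $W$ then satisfies

$$\mathcal R(W)\le(1+\epsilon)n\mathcal H(x_0),\qquad\|WM-I\|_F^2\le\epsilon^2n.\tag{10}$$

*Step 2: A constraint on the column norms.* Let $s=\|W\|_{2,0}$. By (10), $s\ge\operatorname{rank}(WM)\ge(1-\epsilon^2)n>n_1$. By continuity, there is $y>0$ such that the truncated norms $z_j=\min\{\|\mathbf w_j\|_2,y\}$ satisfy $\sum_jz_j=n_1y$. (This truncation also occurs in the computation of the $k$-support norm [13].)

Let $q_j$ be the least element of $\{\frac1k,\dots,1\}$ with $q_j\ge z_j/y$. Then

$$\sum_jq_j\le n_1+\frac dk\le(1-\epsilon)n,\qquad\frac{1-q_j}{q_j}\|\mathbf w_j\|_2^2\le z_j(y-z_j).$$

Applying (7) to $V=W/b$ and using (10), we obtain $\sum_jz_j(y-z_j)\ge b^2n_1$. Introduce the probabilities $\pi_j=z_j/(n_1y)$ and the mean $\bar z=\sum_j\pi_jz_j$. The last inequality becomes $y(y-\bar z)\ge b^2$, that is,

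$$y/\bar z\ge\mathcal K(\bar z).\tag{11}$$

*Step 3: Counting the columns.* By **A2**, the function $\mathcal G(x)/x=\int_0^1\mathcal G'(tx)\,dt$ is convex. Therefore

$$\mathcal R(W)\ge n_1y\sum_{z_j>0}\pi_j\frac{\mathcal G(z_j)}{z_j}\ge n_1y\,\frac{\mathcal G(\bar z)}{\bar z}\ge n_1\mathcal H(\bar z).$$

Together with (9) and (10), this forces $\bar z<x_1$. By the Cauchy–Schwarz inequality and (11),

$$s\ge\frac{(\sum_jz_j)^2}{\sum_jz_j^2}=\frac{n_1y}{\bar z}\ge n_1\mathcal K(x_1)\ge(c-\eta)n.\qquad\square$$

We can now state the main tightness result.

**Theorem 2.** *For every $\mathcal G$ satisfying **A1–A3**, the following hold.*

*i) $\lim_{n\to\infty}N_{\rm loc}(n)/n=c_{\rm loc}$.*

*ii) $N_{\rm glo}(n)\le c_{\rm glo}n$, and*

$$\liminf_{n\to\infty}\frac{N_{\rm glo}(n)}n\ge\max\Big\{\liminf_{x\to0^+}\mathcal C_{\rm glo}(x),\ \frac{c_{\rm glo}}2\Big\}.$$

*iii) If $\mathcal G'(0^+)<\infty$, then for all $\iota\le n$, some instance with $n$ samples and $\iota$ classes has a global minimizer with $\lfloor n/\iota\rfloor\,\iota(\iota+1)/2$ non-zero columns.*

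*In i) and ii), any ratio strictly below the stated lower bound is reached with a number of classes independent of $n$.*

**Proof.** Part i) follows from Theorem 1, Proposition 1 and Lemma 2. The upper bound in ii) is in Theorem 1. The ratio $1$ is reached by applying Lemma 2 to $M_0=I_1$ with small $\lambda$. For the lower bounds in ii), it therefore suffices to verify (8) for suitable $c>1$, and to apply Proposition 2 and Lemma 2.

*Step 1: The first lower bound in ii).* Let $1<c<\liminf_{x\to0^+}\mathcal C_{\rm glo}(x)$. Choose $x_2$ such that $\mathcal C_{\rm glo}>c$ on $(0,x_2]$, and then $x_0<x_2$ with $c\,\mathcal G(x_0)<\mathcal G(x_2)$. Differentiation gives

$$\frac{x\mathcal H'(x)}{\mathcal H(x)}=\frac1{2\mathcal K(x)-1}-\frac1{2\mathcal C_{\rm glo}(x)-1}.\tag{12}$$

Thus $\mathcal H$ is strictly increasing on $[x_0,x_2]$. For $x\ge x_2$ we have $\mathcal H(x)\ge\mathcal G(x_2)>\mathcal H(x_0)$. Hence (8) holds.

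*Step 2: The second lower bound in ii).* Take any $x_0$ with $c:=\mathcal C_{\rm glo}(x_0)/2>1$. Consider (2) with $y=2cx_0$ and regularization parameter

$$\mu=\frac{x_0^2}{2\mathcal G(x_0)-2x_0\mathcal G'(x_0)}.$$

Then $\mathcal F_y'(x_0)=0$ and $\mathcal F_y(x_0)=\mathcal F_y(0)$. By Rolle's theorem, $\mathcal F_y'$ has another zero in $(0,x_0)$. Since $\mathcal F_y'$ is strictly convex, it is positive beyond $x_0$. Consequently $\mu\mathcal G(x)>x(y-x/2)$ for $x>x_0$, with equality at $x_0$.

The function $x\mathcal K(x)$ equals $y/2$ at $x_0$ and has slope at least $1/2$. Therefore

$$\mu\mathcal H(x)>\tfrac12(y-x/2)(y+x-x_0)\qquad(x_0<x\le y).$$

The right side is concave in $x$ and equals $\mu\mathcal H(x_0)$ at both $x=x_0$ and $x=y$. Hence $\mathcal H>\mathcal H(x_0)$ on $(x_0,y]$. For $x\ge y$, we have $\mu\mathcal H(x)\ge\mu\mathcal G(y)>y^2/2>\mu\mathcal H(x_0)$. This proves (8).

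*Step 3: Proof of iii).* Identify $\mathbb R^\iota$ with the zero-sum hyperplane of $\mathbb R^{\iota+1}$. Let the rows $\mathbf b_j^T$ of $B$ be the $\iota(\iota+1)/2$ unit vectors $(\mathbf e_i-\mathbf e_k)/\sqrt2$, $i<k$. The matrices $\mathbf b_j\mathbf b_j^T$ are linearly independent and sum to $\frac{\iota+1}2I$. For every $V$,

$$\tfrac12\|VB-I\|_F^2+\tfrac12\|V\|_{2,1}\ge\tfrac12\|VB-I\|_F^2+\tfrac12\operatorname{tr}(VB).\tag{13}$$

Equality holds exactly when each $\mathbf v_j$ is a non-negative multiple of $\mathbf b_j$. The right side is minimal exactly when $VB=I/2$. So the left side has the unique minimizer $\mathbf v_j=\mathbf b_j/(\iota+1)$, which has full support.

Put $g=\mathcal G'(0^+)$, $M=B/t$, $L=I_\iota$, $\lambda=1/(2gt)$ and $W=tV$. As $t\to0^+$, the objective (1) converges locally uniformly in $V$ to the left side of (13). Comparison with $V=0$ shows that global minimizers satisfy $\mathcal G(t\|\mathbf v_j\|_2)\le gt\iota$, so $\|\mathbf v_j\|_2\le2\iota$ for small $t$. They therefore converge to the minimizer above and eventually have full support. Lemma 2 completes the proof. □

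**Corollary 1.** *$N_{\rm glo}(n)=O(n)$ if and only if $\sup_{x>0}x\mathcal G'(x)/\mathcal G(x)<1$. If $x\mathcal G'(x)/\mathcal G(x)$ is non-increasing, then $N_{\rm glo}(n)/n\to c_{\rm glo}$. In particular, both constants in (4) are optimal.*

**Proof.** With $e=x\mathcal G'(x)/\mathcal G(x)\in(0,1)$, we have $\mathcal C_{\rm glo}(x)=(2-e)/(2-2e)$. This is increasing in $e$ and diverges as $e\to1$. Apply Theorem 2. □

For $\mathcal G(x)=x^p$, equation (12) shows that (8) holds with $c=c_{\rm glo}$ itself. Thus, for small $\lambda$, the global bound is nearly attained by typical Gaussian data with $L=I_n$.

### 3.4 Analysis of the Pruning Algorithm

The sparsity guaranteed for global minimizers can be obtained without finding one.

**Theorem 3.** *Let $\mathcal G(x)=x^p$, $c=c_{\rm glo}$ and $s=\|W\|_{2,0}\ge2$. Let $\Delta$ be the ratio of $\mathcal R(W)^{1/p}$ to the smallest non-zero column norm of $W$. In exact arithmetic, Algorithm 1 stops after $O(c^2ns\log\Delta)$ iterations, and its output satisfies*

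$$VM=WM,\qquad\mathcal R(V)\le\mathcal R(W),\qquad\|V\|_{2,0}\le\lceil cn\rceil.$$

**Proof.** Consider the potential

$$\Phi=\sum_{j\in\mathscr J}\Big[\frac p2\,t_j^{p-2}\|\mathbf v_j\|_2^2+\Big(1-\frac p2\Big)t_j^p\Big].$$

Each summand is at least $\|\mathbf v_j\|_2^p$, with equality when $t_j=\|\mathbf v_j\|_2$. Line 2 minimizes $\Phi$ over feasible $V$, so initially $\Phi\le\mathcal R(W)$. In line 4, (5) gives $\tau_j\le n/(cn+1)<1$.

Suppose $j$ is removed. Replacing each $\mathbf v_i$ by $\mathbf v_i-\xi_i\mathbf v_j$ preserves $VM$ and makes column $j$ zero. The cross term in the weighted sum of squares vanishes by the optimality of $V$. By Lemma 1, $\Phi$ therefore changes by at most

$$\frac p2\,\frac{t_j^{p-2}\|\mathbf v_j\|_2^2}{1-\tau_j}-\Big(1-\frac p2\Big)t_j^p\le0.$$

Suppose instead that $t_j$ is updated. Then $\Phi$ does not increase, and $t_j^2$ is multiplied by more than

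$$\frac{1-\tau_j}{1-1/c}\ge1+\frac1{(c-1)(cn+1)}.$$

Afterwards $t_j^p\le\Phi\le\mathcal R(W)$. Each index is thus updated $O(c^2n\log\Delta)$ times and removed at most once. At termination, $\mathcal R(V)\le\Phi\le\mathcal R(W)$. □

### 3.5 A Generalized Problem With Other Inner Norms

Replace $\mathcal R$ in (1) by $\mathcal R_r(W)=\sum_j\|\mathbf w_j\|_r^p$, where $0<p<1\le r<\infty$. In this subsection $L$ may be any real matrix with any number of rows. Let $N_{r,p}(n)$ be the supremum of the support sizes of global minimizers. We use two known facts.

- **F1** (volumetric spanners [14, Theorem 3.6]). Every finite family of vectors in an $m$-dimensional space has a subfamily of size at most $3m$ in which each member of the family can be expanded with coefficients of Euclidean norm at most $1$.
- **F2** (null space property [15, Theorems 6.13 and 9.2]). There is an absolute constant $c_0\in(0,1)$ with the following property. If $d\ge n$ and $1\le m\le c_0n/\log d$, there is $M\in\mathbb R^{d\times n}$ such that $\|\mathbf v_{\mathscr S}\|_2\le\|\mathbf v_{\mathscr S^c}\|_1/\sqrt m$ whenever $M^T\mathbf v=\mathbf 0$ and $|\mathscr S|\le m$.

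**Theorem 4.** *i) If $r\ge2$, every local minimizer has at most $\frac{r-p}{1-p}\operatorname{rank}(M)$ non-zero columns.*

*ii) If $1\le r<2$, put $\beta=\frac{r(2-p)}{2(r-p)}>1$. There are $c_1,c_2>0$, depending only on $r$ and $p$, such that for large $n$,*

$$c_1(n/\log n)^\beta\le N_{r,p}(n)\le c_2n^\beta\log n.$$

**Proof.** Write $x_j=\|\mathbf w_j\|_r$.

*Step 1: Proof of i).* The function $\|\mathbf w\|_r^p=(\sum_k|w_k|^r)^{p/r}$ is twice continuously differentiable away from $\mathbf 0$. By concavity of the outer power and Hölder's inequality, its second derivative in direction $\mathbf h$ is at most $p(r-1)\|\mathbf w\|_r^{p-2}\|\mathbf h\|_r^2$. Use the path (6) with weights $\omega_i=x_i^{2-p}$. If $\tau_j<1$, the second-order condition and Lemma 1 give

$$0\le p\,x_j^p\Big[p-1+(r-1)\frac{\tau_j}{1-\tau_j}\Big].$$

Thus $\tau_j\ge(1-p)/(r-p)$ on the whole support, and (5) proves i).

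*Step 2: Separation of scales.* Let $r<2$, and let $W$ be a global minimizer. Put $\alpha=(1-p)/2$ and $\delta=1-2^{p-1}$. Choose an integer $q=O(\log n)$ with $6n^{3/2}2^{-qp\alpha}\le\delta/2$. On the support of $W$, put $k_j=\lfloor\log_2x_j\rfloor$ and $\mathscr J_k=\{j\mid k_j=k\}$.

Consider only those $j$ for which $k_j$ lies in one fixed residue class modulo $q$. Among the corresponding vectors $2^{\alpha k_j}\mathbf a_j$, choose a basis of their span with maximal volume, indexed by $\mathscr B$. By Cramer's rule,

$$\mathbf a_j=\sum_{i\in\mathscr B}C_{ij}\mathbf a_i,\qquad|C_{ij}|\le2^{\alpha(k_i-k_j)}.$$

Let $m_k=|\mathscr B\cap\mathscr J_k|$, so that $\sum_km_k\le n$. Fix $k$ in the residue class. Apply **F1** to the vectors $\sum_{i\in\mathscr B\cap\mathscr J_k}C_{ij}\mathbf a_i$, $j\in\mathscr J_k$. This gives $\mathscr S\subseteq\mathscr J_k$ with $|\mathscr S|\le3m_k$ such that, for $j\in\mathscr J_k$,

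$$\mathbf a_j=\sum_{l\in\mathscr S}T_{lj}\mathbf a_l+\sum_{i\in\mathscr B\setminus\mathscr J_k}D_{ij}\mathbf a_i,\qquad\sum_lT_{lj}^2\le1.\tag{14}$$

Here $D_{ij}=C_{ij}-\sum_lT_{lj}C_{il}$, so $|D_{ij}|\le3\sqrt n\,2^{\alpha(k_i-k)}$.

*Step 3: The upper bound in ii).* We use random halving, in the spirit of [16]. Let $\sigma_j$, $j\in\mathscr J_k$, be independent uniform signs, and put $\Sigma=\sum_{j\in\mathscr J_k}x_j^p$. Perform three operations on $W$, with all sums taken over $j\in\mathscr J_k$ and formed from the original columns:

1. Add $\sigma_j\mathbf w_j$ to each column $j\in\mathscr J_k$.
2. Subtract $\sum_j\sigma_jT_{lj}\mathbf w_j$ from each column $l\in\mathscr S$.
3. Subtract $\sum_j\sigma_jD_{ij}\mathbf w_j$ from each column $i\in\mathscr B\setminus\mathscr J_k$.

By (14), together they preserve $WM$. The first operation changes $\mathcal R_r$ by $-\delta\Sigma$ in expectation.

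For the second, note that $\|\cdot\|_r^p$ is subadditive and that $\mathbb E\|\sum_j\sigma_j\mathbf h_j\|_r^r\le\sum_j\|\mathbf h_j\|_r^r$ when $r\le2$. By the inequalities of Jensen and Hölder, the expected increase is at most

$$\sum_{l\in\mathscr S}\Big(\sum_j|T_{lj}|^rx_j^r\Big)^{p/r}\le|\mathscr S|^{1-p/r}\Big(|\mathscr S|^{1-r/2}\sum_jx_j^r\Big)^{p/r}\le(3m_k)^{1-p/2}|\mathscr J_k|^{p/r}2^{(k+1)p}.$$

For the third, a column with $k_i\le k-q$ contributes an increase of at most $\sum_j|D_{ij}|^px_j^p\le3\sqrt n\,2^{-qp\alpha}\Sigma$. By concavity, a column with $k_i\ge k+q$ contributes at most

$$x_i^{p-1}\sum_j|D_{ij}|x_j\le3\sqrt n\,2^{\alpha(k_i-k)}\,2^{2\alpha(k+1-k_i)}\Sigma\le6\sqrt n\,2^{-q\alpha}\Sigma.$$

There are at most $n$ such columns, so their total is at most $\delta\Sigma/2$.

Global optimality and $\Sigma\ge|\mathscr J_k|2^{kp}$ now give

$$\frac\delta2|\mathscr J_k|\le2^p(3m_k)^{1-p/2}|\mathscr J_k|^{p/r}.$$

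Hence $|\mathscr J_k|=O(m_k^\beta)$. Since $\beta>1$, each residue class contains $O(n^\beta)$ features. Summing over the $q$ classes proves the upper bound.

*Step 4: The lower bound in ii).* Put

$$c_3=2^{-p/(r-p)},\qquad m=\Big\lfloor\frac{c_0n}{\beta\log n}\Big\rfloor,\qquad d=\Big\lfloor\frac{c_3m^\beta}2\Big\rfloor.$$

For large $n$ we have $n\le d\le n^\beta$. Take $M$ from **F2**, and let $L=M$. We claim that every $W$ with $WM=M$ and $\mathcal R_r(W)\le d$ has more than $d/2$ non-zero columns.

Suppose not, and let $\mathscr S$ index the $m-1$ columns of largest norm. Every row of $W-I$ is a null vector of $M^T$. If column $j$ of $W$ is zero, then the $j$-th entry of row $j$ of $W-I$ is $-1$. Applying **F2** with the set $\mathscr S\cup\{j\}$ gives $\sum_{i\notin\mathscr S}|W_{ji}|\ge\sqrt m$. Take the $\ell_r$-norm over these $j$. By Minkowski's inequality, and since $x_i\le(d/m)^{1/p}$ outside $\mathscr S$,

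$$\sqrt m\,(d/2)^{1/r}\le\sum_{i\notin\mathscr S}x_i\le d\,(d/m)^{(1-p)/p}.$$

This rearranges to $d\ge c_3m^\beta$, a contradiction.

Finally, comparison with $I_d$ shows that global minimizers satisfy $\mathcal R_r(W)\le d$ and $\|WM-M\|_F^2\le2\lambda d$. If they had at most $d/2$ non-zero columns along a sequence $\lambda\to0$, a limit point would contradict the claim. □

## 4 Two Further Applications

Theorem 1 does not depend on the loss, so it also applies to one block of variables inside a larger model.

### 4.1 Structured Dictionary Learning

The models (38) and (49) of [1] learn a dictionary $D$ and a coefficient matrix $Z_i$ for each class. They apply $\mathcal G$ to the row norms of $Z_i$, and the non-zero rows determine the atoms used to classify test samples.

**Corollary 2.** *Let $\mathcal G(x)=x^p$. At any local minimizer of either model, each class uses at most $\frac{2-p}{1-p}\operatorname{rank}(D)$ atoms, regardless of the numbers of atoms and samples. At a global minimizer, the bound is halved.*

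**Proof.** With the other variables fixed, the loss depends on $Z_i$ only through $DZ_i$. Apply Theorem 1 with $W=Z_i^T$ and $M=D^T$. □

### 4.2 Width of Multi-Output Network Layers

Consider a layer $\mathbf z\mapsto\sum_j\mathbf v_j\phi(\mathbf u_j,\mathbf z)$, where $\phi$ is positively homogeneous of degree $k>1$ in $\mathbf u_j$. Squared ReLU units and ReLU-gated linear units have $k=2$. Suppose the training loss depends on the parameters of this layer only through its outputs on $n$ inputs, which do not themselves depend on these parameters. The objective also includes the weight decay $\frac\lambda2\sum_j(\|\mathbf u_j\|_2^2+\|\mathbf v_j\|_2^2)$.

**Corollary 3.** *At any local minimizer, at most $\frac{2k}{k-1}n$ units of the layer have $\mathbf v_j\ne\mathbf 0$. At a global minimizer, the bound is halved.*

**Proof.** We use the standard balancing argument, as in [5] for $k=1$. Rescaling $(\mathbf u_j,\mathbf v_j)$ to $(t\mathbf u_j,t^{-k}\mathbf v_j)$ preserves the outputs, so local optimality gives $\|\mathbf u_j\|_2^2=k\|\mathbf v_j\|_2^2$. For each non-zero unit, put $\mathbf w_j=\|\mathbf u_j\|_2^k\mathbf v_j$, and let $\mathbf a_j$ list the values of $\phi(\mathbf u_j/\|\mathbf u_j\|_2,\cdot)$ on the inputs.

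With the directions of the $\mathbf u_j$ fixed, balanced parameters depend continuously on $W$. Their weight decay is a constant multiple of $\sum_j\|\mathbf w_j\|_2^{2/(k+1)}$. Theorem 1 applies with $p=2/(k+1)$. □

For $k=2$, ordinary weight decay thus leaves at most $4n$ active units at every local minimizer, for any output dimension $\iota$. Dimension counting as in [5] gives $\min\{n^2,n\iota\}$.

## 5 Conclusion

This paper showed that the scalar thresholding problem used to compute with a non-convex surrogate also controls the sparsity of the full model. For $\ell_{2,p}$, the worst-case number of selected features is asymptotically $\frac{2-p}{1-p}n$ at local minimizers and $\frac{2-p}{2-2p}n$ at global minimizers. Pruning reaches the latter bound, up to rounding, from any starting point. The Geman, Laplace, LOG, Logarithm and ETP surrogates admit no linear bound, and neither does an inner $\ell_r$-norm with $r<2$ for general targets.

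Two gaps remain. For a general surrogate whose ratio $x\mathcal G'(x)/\mathcal G(x)$ does not tend to its supremum at the origin, we determine the global constant only within a factor of two. For $r<2$, the upper and lower bounds differ by logarithmic factors.
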